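# A short proof of the spectral approximation for the separable covariance mixture model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deitmar (2026) found deterministic equivalents for the resolvents of $\frac1n\mathbf Y\mathbf Y^*$ and $\frac1n\mathbf Y^*\mathbf Y$, where
$$\mathbf Y=\sum_{r=1}^R A_r\mathbf XB_r$$
and $\mathbf X$ has independent standardized entries. This paper derives his non-asymptotic theorem from one interpolation and Grönwall's inequality (see Theorems 2.4 and 3.1). The proof needs no stability analysis of the dual system of equations, no comparison with a Gaussian matrix and no bound on $\|\mathbf X\|$. It works with three moments instead of six, for every $n$, and without the non-degeneracy and identifiability assumptions. Existence and uniqueness of the deterministic equivalents are proved as well (see Theorem 1.1).

## 1 Introduction

For a $(d\times n)$-data-matrix $\mathbf Y=A\mathbf X$, the spectrum of $\frac1n\mathbf Y\mathbf Y^*$ is described by one scalar equation (cf. Marchenko and Pastur (1967)). For the separable model $\mathbf Y=A\mathbf XB$, two coupled equations are needed (cf. Zhang (2007)). Sums of independent separable terms were treated by Hazarika and Paul (2025) under simultaneous diagonalizability. Deitmar (2026) introduced the *separable covariance mixture model*
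$$\mathbf Y=\sum_{r=1}^R A_r\mathbf XB_r , \tag{1.1}$$
in which the deterministic matrices $A_r\in\mathbb C^{d\times d}$ and $B_r\in\mathbb C^{n\times n}$ need not commute. His main result (Theorem 2.4 there) describes its resolvents by two coupled $(R\times R)$-matrix equations, with error $\mathcal O(n^{\varepsilon-1/2})$.

His proof has three parts: a stability theorem for these equations, their approximate validity for Gaussian $\mathbf X$, and a universality theorem. The present paper replaces all three by a single estimate, Theorem 3.1. Its proof consists of:

- switching on each entry of $\mathbf X$ with probability $t$, while a deterministic matrix stands in for the missing entries,
- observing that the resulting resolvent is the deterministic equivalent at $t=0$ and the true resolvent at $t=1$,
- bounding the derivative of its expectation by the distance from the starting point plus a small error, so that Grönwall's inequality applies.

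The only other tools behind the main theorem are Brouwer's fixed point theorem, Cauchy's formula and the inequalities of Efron–Stein and McDiarmid. The origins of the method are discussed in Subsection 1.3.

### 1.1 Model and notation

With $\mathbf Y$ as in (1.1) and $z\in\mathbb C^+=\{\operatorname{Im}z>0\}$, set
$$\mathbf S=\tfrac1n\mathbf Y\mathbf Y^*,\qquad \tilde{\mathbf S}=\tfrac1n\mathbf Y^*\mathbf Y,\qquad \mathbf R(z)=(\mathbf S-z)^{-1},\qquad \tilde{\mathbf R}(z)=(\tilde{\mathbf S}-z)^{-1}.$$
The spectral, Frobenius and trace norms are written $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The bounds $|\operatorname{tr}T|\le\|T\|_1\le\operatorname{rank}(T)\|T\|$ and $\|T_1TT_2\|_1\le\|T_1\|\|T\|_1\|T_2\|$ are used without comment.

Let $\operatorname{Im}L=\frac1{2i}(L-L^*)$. One has, for invertible $L$ and for $v>0$ respectively,
$$\operatorname{Im}(-L^{-1})=L^{-1}(\operatorname{Im}L)(L^{-1})^*,\qquad \operatorname{Im}L\succeq v\operatorname{Id}\ \Rightarrow\ L^{-1}\text{ exists and }\|L^{-1}\|\le\tfrac1v. \tag{1.2}$$

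For $T\in\mathbb C^{d\times d}$, $\tilde T\in\mathbb C^{n\times n}$ and $C\in\mathbb C^{R\times R}$, define
$$\begin{aligned}
\Phi_A(T)&=\big(\tfrac1n\operatorname{tr}(A_rA_s^*T)\big)_{r,s\le R}, &\qquad \Psi_A(C)&=\sum_{r,s}C_{r,s}A_rA_s^*,\\
\Phi_B(\tilde T)&=\big(\tfrac1n\operatorname{tr}(B_s^*B_r\tilde T)\big)_{r,s\le R}, & \Psi_B(C)&=\sum_{r,s}C_{r,s}B_s^*B_r .
\end{aligned}$$
These four linear maps preserve positive semi-definiteness, and hence commute with $\operatorname{Im}$. Indeed, for $x\in\mathbb C^R$,
$$\Psi_A(xx^*)=\Big(\sum_rx_rA_r\Big)\Big(\sum_rx_rA_r\Big)^*\quad\text{and}\quad x^\top\Phi_A(T)\bar x=\tfrac1n\operatorname{tr}\big(\Psi_A(xx^*)T\big),$$
and similarly for $B$. The empirical matrix-valued Stieltjes transforms are
$$\hat\delta^{(A)}(z)=\Phi_A(\mathbf R(z))\quad\text{and}\quad\hat\delta^{(B)}(z)=\Phi_B(\tilde{\mathbf R}(z)).$$
They belong to the measures $\hat\rho^{(A)}(\Lambda)=\Phi_A(1_\Lambda(\mathbf S))$ and $\hat\rho^{(B)}(\Lambda)=\Phi_B(1_\Lambda(\tilde{\mathbf S}))$.

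### 1.2 Deterministic equivalents

In this notation, Deitmar's dual system of equations reads
$$\begin{aligned}
\delta^{(A)}&=\Phi_A(P), &\qquad P&=-\tfrac1z\big(\operatorname{Id}_d+\Psi_A(\delta^{(B)})\big)^{-1},\\
\delta^{(B)}&=\Phi_B(\tilde P), & \tilde P&=-\tfrac1z\big(\operatorname{Id}_n+\Psi_B(\delta^{(A)})\big)^{-1}.
\end{aligned}\tag{1.3}$$
A *solution at $z$* will mean a pair $(\delta^{(A)},\delta^{(B)})$ with $\operatorname{Im}\delta^{(A)}\succeq0$ and $\operatorname{Im}\delta^{(B)}\succeq0$ for which both inverses exist and (1.3) holds. The next result contains Theorem 1.1 of Deitmar (2026). Its proof is in Section 5.

**1.1 Theorem (Deterministic equivalents).** *Let $A_1,\dots,A_R\in\mathbb C^{d\times d}$ and $B_1,\dots,B_R\in\mathbb C^{n\times n}$ be arbitrary.*

*a) There is exactly one solution at each $z\in\mathbb C^+$, and $P(z)$, $\tilde P(z)$ are holomorphic. If $\Phi_A(\operatorname{Id}_d)$ and $\Phi_B(\operatorname{Id}_n)$ are non-singular, then $\operatorname{Im}\delta^{(A)}(z)\succ0$ and $\operatorname{Im}\delta^{(B)}(z)\succ0$.*

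*b) The functions $\delta^{(A)}$ and $\delta^{(B)}$ are the Stieltjes transforms of unique positive semi-definite matrix-valued measures $\rho^{(A)}$ and $\rho^{(B)}$, with total masses $\Phi_A(\operatorname{Id}_d)$ and $\Phi_B(\operatorname{Id}_n)$. The function*
$$\tfrac1n\operatorname{tr}\tilde P(z)=-\tfrac1z-\sum_{r,s}\delta^{(A)}_{r,s}(z)\delta^{(B)}_{r,s}(z) \tag{1.4}$$
*is the Stieltjes transform of a unique probability measure $\underline\nu$. All three measures are supported in $[0,\lambda_*]$, where $\lambda_*=(\sum_r\|A_r\|\|B_r\|)^2(1+\sqrt{d/n})^2$.*

The non-singularity in (a) is Deitmar's identifiability condition. Under his assumptions, the solution above is therefore the one he defines. Part (b) is not needed for the main theorem.

### 1.3 The matrix Dyson equation

After linearization, (1.3) becomes a matrix Dyson equation (see (4.5)). Existence and uniqueness for such equations are due to Helton, Rashidi Far and Speicher (2007). The usual way to a resolvent approximation is to derive a perturbed equation and prove its stability. This is done by Ajanki, Erdős and Krüger (2019), by Deitmar (2026), and for correlated Gaussian data by Zhuang et al. (2026). The general comparison theory of Bandeira, Boedihardjo and van Handel (2023) and Brailovskaya and van Handel (2024) reaches the deterministic model through a Gaussian one. None of these results is used here.

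The alternative of moving the spectral parameter together with the matrix is the method of characteristics, which goes back to Pastur (1972). Von Soosten and Warzel (2019) applied it, with a Grönwall argument, to a class of non-Gaussian Wigner matrices. The closest precedent for the interpolation below is the Bernoulli flow of Henheik and Knowles (2026). They combine it with a deterministic matrix-valued spectral parameter to study Erdős–Rényi graphs without Gaussian comparison. The contribution of the present paper is to show that a flow of this kind, measured in trace norm, settles the model (1.1) using only the trivial resolvent bound (1.2).

The third-order expansion in Section 4 is familiar from Lindeberg's method. Three devices also appear in Deitmar (2026): the Frobenius estimate for the terms containing $\mathbb E[\mathbf X_{ij}^2]$, the enlarged "meta model" in Section 5, and the standard rank argument in Section 6.

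## 2 Main results

**2.1 Assumption (Non-asymptotic assumptions).** For constants $c_*,\sigma^2,C_3\ge1$:

- **(A1)** $d/n\le c_*$.
- **(A2)** $\sum_r\|A_r\|^2\le\sigma^2$ and $\sum_r\|B_r\|^2\le\sigma^2$.
- **(A3)** The entries of $\mathbf X$ are independent and complex-valued, with $\mathbb E\mathbf X_{ij}=0$, $\mathbb E|\mathbf X_{ij}|^2=1$ and $\mathbb E|\mathbf X_{ij}|^3\le C_3$.

**2.2 Remark (Discussion of assumptions).** Conditions (A1) and (A2) are those of Deitmar (2026). His bound $C_6$ on the sixth moments gives (A3) with $C_3=\sqrt{C_6}$. His fourth assumption, which introduces a parameter $\tau$, is dropped. By Cauchy–Schwarz, (A2) implies
$$\sum_r\|A_r\|\|B_r\|\le\sigma^2. \tag{2.1}$$

**2.3 Definition (Spectral domain).** For $0<\eta\le\kappa$, put $\mathbb D(\eta,\kappa)=\{z\mid\operatorname{Im}z\ge\eta,\ |z|\le\kappa\}$. (For $\eta>\kappa$ this set would be empty.)

**2.4 Theorem (Non-asymptotic MP law analogue).** *Under (A1)–(A3), there is a constant $\mathcal C=\mathcal C(c_*,\sigma^2,C_3,\eta,\kappa)\ge1$ with the following property. For deterministic $M\in\mathbb C^{d\times d}$ and $\tilde M\in\mathbb C^{n\times n}$ with $\|M\|,\|\tilde M\|\le\sigma^2$, let $\Delta$ be the supremum over $z\in\mathbb D(\eta,\kappa)$ of the largest of the four errors*
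$$\begin{gathered}
\|\hat\delta^{(A)}(z)-\delta^{(A)}(z)\|,\qquad \|\hat\delta^{(B)}(z)-\delta^{(B)}(z)\|,\\
\big|\tfrac1n\operatorname{tr}\big(M(\mathbf R(z)-P(z))\big)\big|,\qquad \big|\tfrac1n\operatorname{tr}\big(\tilde M(\tilde{\mathbf R}(z)-\tilde P(z))\big)\big| .
\end{gathered}$$
*Then, for all $u\ge0$,*
$$\mathbb E\Delta\le\frac{\mathcal C}{\sqrt n}\qquad\text{and}\qquad\mathbb P\Big(\Delta>\frac{\mathcal C(1+Ru)}{\sqrt n}\Big)\le e^{-u^2}. \tag{2.2}$$
*In particular, with $\mathcal C'=2\mathcal C$, for every $\tilde\varepsilon\in(0,1)$ and every $n\ge1$,*
$$\mathbb P\big(\Delta\le R\,\mathcal C'n^{\frac{\tilde\varepsilon-1}2}\big)\ \ge\ 1-e^{-n^{\tilde\varepsilon}}\ \ge\ 1-\mathcal C'R^2n\exp\Big(-\frac{n^{\tilde\varepsilon}}{\mathcal C'R^2}\Big). \tag{2.3}$$

The bound (2.3) contains both assertions of Theorem 2.4 in Deitmar (2026), with threshold $N=1$. The short proof has one cost. Its constant grows exponentially in a power of $1/\eta$, whereas stability arguments give polynomial growth. Neither version of the theorem makes a claim about this dependence.

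Write $\rho_n\Rightarrow\rho$ if $x^*\rho_nx$ converges weakly to $x^*\rho x$ for every $x\in\mathbb C^R$.

**2.5 Corollary (Asymptotic MP law analogue).** *Consider a sequence of models, indexed by $n$, which satisfy (A1)–(A3) with fixed $R,c_*,\sigma^2,C_3$. Suppose that $\rho^{(A,n)}\Rightarrow\rho^{(A,\infty)}$ and $\rho^{(B,n)}\Rightarrow\rho^{(B,\infty)}$, and let $\delta^{(A,\infty)},\delta^{(B,\infty)}$ be the Stieltjes transforms of the limits. Then, almost surely, $\hat\rho^{(A,n)}\Rightarrow\rho^{(A,\infty)}$, $\hat\rho^{(B,n)}\Rightarrow\rho^{(B,\infty)}$, and the empirical eigenvalue distribution of $\tilde{\mathbf S}$ converges weakly to a probability measure with Stieltjes transform $-\frac1z-\sum_{r,s}\delta^{(A,\infty)}_{r,s}(z)\delta^{(B,\infty)}_{r,s}(z)$.*

## 3 Supporting theorems

The following estimate applies to any solution and does not presuppose Theorem 1.1.

**3.1 Theorem (Approximation for fixed $z$).** *Under (A1)–(A3), there is a constant $K=K(c_*,\sigma^2,C_3,\eta,\kappa)$ such that, for every $z\in\mathbb D(\eta,\kappa)$, every solution at $z$ and all deterministic $M,\tilde M$,*
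$$\mathbb E\big|\tfrac1n\operatorname{tr}\big(M(\mathbf R(z)-P)\big)\big|^2\le\frac{K^2\|M\|^2}n,\qquad \mathbb E\big|\tfrac1n\operatorname{tr}\big(\tilde M(\tilde{\mathbf R}(z)-\tilde P)\big)\big|^2\le\frac{K^2\|\tilde M\|^2}n .$$

Two classical inequalities will be used (see Theorems 3.1 and 6.2 in Boucheron, Lugosi and Massart (2013)). Let $f$ be a bounded measurable function of independent random elements $Z_1,\dots,Z_k$.

- *Efron–Stein.* If each $f_j$ is a bounded measurable function of the variables other than $Z_j$, then $\mathbb E|f-\mathbb Ef|^2\le\sum_j\mathbb E|f-f_j|^2$. The complex case follows by adding the bounds for the real and imaginary parts.
- *McDiarmid.* If $f$ is real and changes by at most $a$ when one argument is changed, then $\mathbb P(f>\mathbb Ef+a\sqrt k\,u)\le e^{-2u^2}$ for all $u\ge0$.

## 4 Proof of Theorem 3.1

Matrices $T$ of size $d+n$ are split into blocks $T_{11},T_{12},T_{21},T_{22}$, with $T_{11}$ of size $d\times d$. For an index $\alpha=(i,j)$ with $i\le d$ and $j\le n$, define
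$$U_\alpha=\frac1{\sqrt n}\begin{pmatrix}0&\sum_rA_re_ie_j^\top B_r\\0&0\end{pmatrix},\qquad h_\alpha=\mathbf X_\alpha U_\alpha+\overline{\mathbf X_\alpha}U_\alpha^* .$$
The $h_\alpha$ are independent, centered and Hermitian. By (1.1) and (2.1),
$$\mathbf H:=\sum_\alpha h_\alpha=\frac1{\sqrt n}\begin{pmatrix}0&\mathbf Y\\\mathbf Y^*&0\end{pmatrix},\qquad \|h_\alpha\|\le\|h_\alpha\|_1\le\frac{2\sigma^2|\mathbf X_\alpha|}{\sqrt n}. \tag{4.1}$$
Define the deterministic linear maps
$$\mathcal S_\alpha[T]=\mathbb E[h_\alpha Th_\alpha],\qquad \mathcal S[T]=\operatorname{diag}\big(\Psi_A(\Phi_B(T_{22})),\ \Psi_B(\Phi_A(T_{11}))\big). \tag{4.2}$$
When a random matrix is inserted into $\mathcal S_\alpha$, the expectation in (4.2) does not act on it. The following lemma is a direct calculation, given in Section 7.

**4.1 Lemma (Second moments).** *Every $T$ satisfies $\big\|\sum_\alpha\mathcal S_\alpha[T]-\mathcal S[T]\big\|_1\le2\sigma^4\|T\|$.*

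In this section, $\lesssim$ hides factors that depend only on $c_*,\sigma^2,C_3,\eta,\kappa$, and $\mathcal O_1(a)$ denotes a matrix of trace norm $\lesssim a$. For example, (4.1) gives
$$\|\mathcal S_\alpha[T]\|\lesssim\tfrac1n\|T\|\qquad\text{and}\qquad\|\mathcal S_\alpha[T]\|_1\lesssim\tfrac1n\|T\|_1. \tag{4.3}$$

**i)** *Linearization.* Let $w$ be the square root of $z$ with positive real and imaginary parts. Then
$$\operatorname{Im}w=\frac{\operatorname{Im}z}{2\operatorname{Re}w}\ge\frac\eta{2\sqrt\kappa}=:v\qquad\text{and}\qquad w=\frac{z+|z|}{2\operatorname{Re}w}. \tag{4.4}$$
Since $\mathbf H^2=\operatorname{diag}(\mathbf S,\tilde{\mathbf S})$, the diagonal blocks of $(\mathbf H-w)^{-1}=(\mathbf H+w)(\mathbf H^2-z)^{-1}$ are $w\mathbf R(z)$ and $w\tilde{\mathbf R}(z)$. Accordingly, put $\Pi=w\operatorname{diag}(P,\tilde P)$.

By (1.3), $\mathcal S[\Pi]=\operatorname{diag}\big(\Psi_A(w\delta^{(B)}),\Psi_B(w\delta^{(A)})\big)$. It follows that
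$$\Pi=-(w+\mathcal S[\Pi])^{-1}\qquad\text{and}\qquad\operatorname{Im}\mathcal S[\Pi]\succeq0. \tag{4.5}$$
The identity restates the formulas for $P$ and $\tilde P$. For the inequality, apply (1.2) to $zP=-(\operatorname{Id}_d+\Psi_A(\delta^{(B)}))^{-1}$ to get $\operatorname{Im}(zP)\succeq0$, and thus $\operatorname{Im}(z\delta^{(A)})\succeq0$. By (4.4), $w$ is a positive combination of $z$ and $1$, so $\operatorname{Im}(w\delta^{(A)})\succeq0$. The same argument applies to $\delta^{(B)}$.

**ii)** *The interpolation.* For $t\in[0,1]$ and $\xi\in\{0,1\}^{d\times n}$, define
$$G=\Big(\sum_\alpha\xi_\alpha h_\alpha-w-(1-t)\mathcal S[\Pi]\Big)^{-1}.$$
Under $\mathbb E_t$, let the $\xi_\alpha$ be independent Bernoulli variables with mean $t$, independent of $\mathbf X$. Almost surely, $G=\Pi$ at $t=0$ and $G=(\mathbf H-w)^{-1}$ at $t=1$. The quantity to be controlled is
$$b(t)=\tfrac1n\|\mathbb E_tG-\Pi\|_1+n^{-1/2},\qquad\text{with } b(0)=n^{-1/2}.$$

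Let $G^0_\alpha$ and $G^1_\alpha$ denote $G$ with $\xi_\alpha$ set to $0$ and $1$. Note that $G^0_\alpha$ does not depend on $(\xi_\alpha,\mathbf X_\alpha)$. By (1.2), (4.4) and (4.5), all these inverses exist and have norm at most $1/v$. The resolvent identity and (4.1) give
$$G^1_\alpha=G^0_\alpha-G^0_\alpha h_\alpha G^1_\alpha,\qquad \|G-G^0_\alpha\|_1\le\|G^1_\alpha-G^0_\alpha\|_1\lesssim\frac{|\mathbf X_\alpha|}{\sqrt n}. \tag{4.6}$$

**iii)** *Fluctuations.* For deterministic $W$, apply the Efron–Stein inequality to the independent pairs $(\xi_\alpha,\mathbf X_\alpha)$, with $f=\frac1n\operatorname{tr}(WG)$ and $f_\alpha=\frac1n\operatorname{tr}(WG^0_\alpha)$. By (4.6), the variance of $f$ is $\lesssim dn\cdot n^{-3}\|W\|^2\lesssim\|W\|^2/n$. Adding the squared bias yields
$$\mathbb E_t\big|\tfrac1n\operatorname{tr}\big(W(G-\Pi)\big)\big|^2\lesssim\|W\|^2\,b(t)^2. \tag{4.7}$$
The coefficients of $A_rA_s^*$ and $B_s^*B_r$ in $\mathcal S[G-\Pi]$ are traces of this form, with $W=\operatorname{diag}(0,B_s^*B_r)$ and $W=\operatorname{diag}(A_rA_s^*,0)$ respectively. Hence, by (2.1),
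$$\mathbb E_t\|\mathcal S[G-\Pi]\|\lesssim\sum_{r,s}\|A_r\|\|A_s\|\|B_r\|\|B_s\|\,b(t)\lesssim b(t). \tag{4.8}$$

**iv)** *The derivative.* The expectation over $\xi$ is a finite sum with weights $\prod_\alpha t^{\xi_\alpha}(1-t)^{1-\xi_\alpha}$, and $\partial_tG=-G\mathcal S[\Pi]G$ is bounded. So $\mathbb E_tG$ is continuously differentiable, and the product rule (the Margulis–Russo formula) gives
$$\frac d{dt}\mathbb E_tG=\sum_\alpha\mathbb E_t[G^1_\alpha-G^0_\alpha]-\mathbb E_t\big[G\mathcal S[\Pi]G\big]. \tag{4.9}$$
Iterating the identity in (4.6) shows
$$G^1_\alpha-G^0_\alpha=-G^0_\alpha h_\alpha G^0_\alpha+G^0_\alpha h_\alpha G^0_\alpha h_\alpha G^0_\alpha-(G^0_\alpha h_\alpha)^3G^1_\alpha .$$
As $h_\alpha$ is centered and independent of $G^0_\alpha$, the first term has mean zero and the second has mean $\mathbb E_t[G^0_\alpha\mathcal S_\alpha[G^0_\alpha]G^0_\alpha]$. The third has mean $\mathcal O_1(n^{-3/2})$ by (4.1) and (A3).

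In $G^0_\alpha\mathcal S_\alpha[G^0_\alpha]G^0_\alpha$, replace the three occurrences of $G^0_\alpha$ by $G$, one at a time. By (4.3) and (4.6), each replacement costs $\mathcal O_1(n^{-3/2}|\mathbf X_\alpha|)$. Therefore
$$\mathbb E_t[G^1_\alpha-G^0_\alpha]=\mathbb E_t\big[G\mathcal S_\alpha[G]G\big]+\mathcal O_1(n^{-3/2}).$$
Summing over the $dn\le c_*n^2$ indices and using Lemma 4.1 turns (4.9) into
$$\frac d{dt}\mathbb E_tG=\mathbb E_t\big[G\,\mathcal S[G-\Pi]\,G\big]+\mathcal O_1(\sqrt n). \tag{4.10}$$

**v)** *Grönwall's inequality.* By (4.8), the first term on the right of (4.10) has spectral norm $\lesssim b(t)$, and so trace norm $\lesssim nb(t)$. Also $\sqrt n\le nb(t)$. Integrating (4.10) thus gives
$$b(t)\le n^{-1/2}+K_0\int_0^tb(t')\,dt'$$
for a constant $K_0\lesssim1$. Hence $b(1)\le e^{K_0}n^{-1/2}$. The theorem now follows from (4.7) at $t=1$ with $W=\frac1w\operatorname{diag}(M,0)$ and $W=\frac1w\operatorname{diag}(0,\tilde M)$, since $|w|\ge v$. ∎

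## 5 Proof of Theorem 1.1

**i)** *Existence in (a).* Fix $z\in\mathbb C^+$. Let $\mathcal K$ be the set of pairs $(T,\tilde T)\in\mathbb C^{d\times d}\times\mathbb C^{n\times n}$ such that
$$\operatorname{Im}T\succeq0,\qquad\operatorname{Im}(zT)\succeq0,\qquad\|T\|\le1/\operatorname{Im}z,$$
and likewise for $\tilde T$. This set is non-empty, compact and convex. On $\mathcal K$, define
$$T'=-\big(z+z\Psi_A(\Phi_B(\tilde T))\big)^{-1},\qquad\tilde T'=-\big(z+z\Psi_B(\Phi_A(T))\big)^{-1}.$$
The matrices being inverted have imaginary part $\succeq(\operatorname{Im}z)\operatorname{Id}$. By (1.2), $T'$ exists, $\|T'\|\le1/\operatorname{Im}z$ and $\operatorname{Im}T'\succ0$. Applying (1.2) to $zT'=-(\operatorname{Id}_d+\Psi_A(\Phi_B(\tilde T)))^{-1}$ gives $\operatorname{Im}(zT')\succeq0$. The same holds for $\tilde T'$.

By Brouwer's theorem, the continuous map $(T,\tilde T)\mapsto(T',\tilde T')$ has a fixed point $(P,\tilde P)\in\mathcal K$. Then $(\Phi_A(P),\Phi_B(\tilde P))$ is a solution at $z$. Since $\operatorname{Im}P\succeq\varepsilon\operatorname{Id}_d$ for some $\varepsilon>0$, one has $\operatorname{Im}\delta^{(A)}\succeq\varepsilon\Phi_A(\operatorname{Id}_d)$, and likewise for $B$. This proves the last claim of (a).

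**ii)** *Uniqueness and holomorphy in (a).* Consider the meta model with coefficients $A_r\otimes\operatorname{Id}_m$, $B_r\otimes\operatorname{Id}_m$ and a $(dm\times nm)$-matrix $\mathbf X^{(m)}$ of independent real standard normal entries. It satisfies (A1)–(A3) with constants independent of $m$. Any solution at $z$ for the original model is also one for the meta model, with $P\otimes\operatorname{Id}_m$ and $\tilde P\otimes\operatorname{Id}_m$ in place of $P$ and $\tilde P$.

Let $\langle\cdot\rangle$ be the normalized partial trace, defined by $\operatorname{tr}(M\langle T\rangle)=\frac1m\operatorname{tr}((M\otimes\operatorname{Id}_m)T)$ for all $M$. Theorem 3.1 with test-matrices $M\otimes\operatorname{Id}_m$ and $\tilde M\otimes\operatorname{Id}_m$ shows
$$P=\lim_{m\to\infty}\mathbb E\langle\mathbf R^{(m)}(z)\rangle,\qquad\tilde P=\lim_{m\to\infty}\mathbb E\langle\tilde{\mathbf R}^{(m)}(z)\rangle. \tag{5.1}$$
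The right-hand sides do not involve the chosen solution, which is therefore unique. The convergence is uniform on each $\mathbb D(\eta,\kappa)$, so $P$ and $\tilde P$ are holomorphic.

**iii)** *Proof of (b).* The function $\mathbb E\langle\mathbf R^{(m)}(z)\rangle$ is the Stieltjes transform of $\mu_m(\Lambda)=\mathbb E\langle1_\Lambda(\mathbf S^{(m)})\rangle$. This is a positive semi-definite matrix-valued measure on $[0,\infty)$ with total mass $\operatorname{Id}_d$. The classical bound
$$\mathbb P\big(\|\mathbf X^{(m)}\|>\sqrt{dm}+\sqrt{nm}+u\big)\le e^{-u^2/2}\qquad(u\ge0)$$
(Theorem II.13 in Davidson and Szarek (2001)) implies $\mu_m((\lambda_*+\varepsilon,\infty))\to0$ for each $\varepsilon>0$.

The entries of $\mu_m$ are dominated by the measures $\operatorname{tr}\mu_m$, which are tight and have mass $d$. A subsequence therefore converges weakly to a positive semi-definite measure $\mu$ on $[0,\lambda_*]$ of mass $\operatorname{Id}_d$. By (5.1), its Stieltjes transform is $P$. Construct $\tilde\mu$ for $\tilde P$ in the same way, and set
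$$\rho^{(A)}=\Phi_A\circ\mu,\qquad\rho^{(B)}=\Phi_B\circ\tilde\mu,\qquad\underline\nu=\tfrac1n\operatorname{tr}\tilde\mu .$$
These measures are unique by Stieltjes inversion. Finally, (1.4) is the normalized trace of the identity $(\operatorname{Id}_n+\Psi_B(\delta^{(A)}))\tilde P=-\frac1z\operatorname{Id}_n$. ∎

## 6 Proof of Theorem 2.4

Collect the entries of $\hat\delta^{(A)}-\delta^{(A)}$ and $\hat\delta^{(B)}-\delta^{(B)}$ and the two traces from the theorem into one holomorphic function $F:\mathbb C^+\to\mathbb C^{2R^2+2}$. Each coordinate has the form $\frac1n\operatorname{tr}(W_k(\mathbf R-P))$ or $\frac1n\operatorname{tr}(W_k(\tilde{\mathbf R}-\tilde P))$, where $W_k$ runs through $A_rA_s^*$, $B_s^*B_r$, $M$ and $\tilde M$. By (A2) and $\|\cdot\|\le\|\cdot\|_F$,
$$\sum_k\|W_k\|^2\le4\sigma^4\qquad\text{and}\qquad\Delta\le\Delta':=\sup_{z\in\mathbb D(\eta,\kappa)}\|F(z)\|_2. \tag{6.1}$$

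**i)** *The mean of $\Delta'$.* Let $\Gamma$ be the boundary of $\mathbb D(\eta/2,2\kappa)$, and let $K$ be the constant of Theorem 3.1 for this larger domain. By (6.1), $\mathbb E\|F(\zeta)\|_2\le2\sigma^2K/\sqrt n$ for $\zeta\in\Gamma$. The curve $\Gamma$ has length at most $4\pi\kappa$ and distance at least $\eta/2$ from $\mathbb D(\eta,\kappa)$. Cauchy's formula thus gives
$$\mathbb E\Delta'\le\frac1{\pi\eta}\oint_\Gamma\mathbb E\|F(\zeta)\|_2\,|d\zeta|\le\frac{8\sigma^2\kappa K}{\eta\sqrt n}.$$

**ii)** *Concentration of $\Delta'$.* Changing one column of $\mathbf X$ changes $\mathbf Y$ by a matrix of rank at most $R$. Hence $\mathbf S$, $\tilde{\mathbf S}$ and, by the resolvent identity, $\mathbf R(z)$, $\tilde{\mathbf R}(z)$ change by matrices of rank at most $2R$. The resolvents have norm at most $1/\eta$, so they change by at most $4R/\eta$ in trace norm. By (6.1), $\Delta'$ changes by at most $8\sigma^2R/(\eta n)$. McDiarmid's inequality for the $n$ columns yields
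$$\mathbb P\Big(\Delta'>\mathbb E\Delta'+\frac{8\sigma^2Ru}{\eta\sqrt n}\Big)\le e^{-2u^2}.$$

This proves (2.2) with $\mathcal C=1+8\sigma^2(1+\kappa K)/\eta$. The choice $u=n^{\tilde\varepsilon/2}$ gives (2.3). ∎

### 6.1 Proof of Corollary 2.5

Apply (2.2) with identity test-matrices and $u=n^{1/4}$ on the domains $\mathbb D(1/k,k)$, $k\in\mathbb N$. By Borel–Cantelli, almost surely all four errors tend to zero for every $z\in\mathbb C^+$.

The measures $\hat\rho^{(A,n)}$ and $\rho^{(A,n)}$ have the same total mass. So for each $x\in\mathbb C^R$, the mass and the Stieltjes transform of $x^*\hat\rho^{(A,n)}x$ converge to those of $x^*\rho^{(A,\infty)}x$, which implies weak convergence. The same applies to $B$.

The probability measures $\underline\nu_n$ are supported in one compact interval, and by (1.4) their Stieltjes transforms converge to the stated function. That function is therefore the transform of a probability measure. It is also the almost sure limit of $\frac1n\operatorname{tr}\tilde{\mathbf R}(z)$, which proves the last claim. ∎

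## 7 Proof of Lemma 4.1

Put $\theta_\alpha=\mathbb E[\mathbf X_\alpha^2]$, so that $|\theta_\alpha|\le1$ and
$$\mathcal S_\alpha[T]=U_\alpha TU_\alpha^*+U_\alpha^*TU_\alpha+\theta_\alpha U_\alpha TU_\alpha+\overline{\theta_\alpha}U_\alpha^*TU_\alpha^* .$$
Each term has at most one non-zero block. Summed over $\alpha$, the first two give the diagonal blocks
$$\begin{aligned}
\frac1n\sum_{r,s}\sum_{i,j}(B_rT_{22}B_s^*)_{jj}\,A_re_ie_i^\top A_s^*&=\Psi_A(\Phi_B(T_{22})),\\
\frac1n\sum_{r,s}\sum_{i,j}(A_s^*T_{11}A_r)_{ii}\,B_s^*e_je_j^\top B_r&=\Psi_B(\Phi_A(T_{11})),
\end{aligned}$$
which make up $\mathcal S[T]$.

The third gives the upper right block $\frac1n\sum_{r,s}A_rD^{rs}B_s$, where $D^{rs}$ is the $(d\times n)$-matrix with entries $\theta_{ij}(B_rT_{21}A_s)_{ji}$. Both $D^{rs}$ and $B_rT_{21}A_s$ have rank at most $n$, so
$$\|D^{rs}\|_1\le\sqrt n\,\|D^{rs}\|_F\le\sqrt n\,\|B_rT_{21}A_s\|_F\le n\|B_r\|\|A_s\|\|T\|.$$
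By (2.1), the third sum has trace norm at most $\sigma^4\|T\|$. The fourth sum is the adjoint of the third with $T^*$ in place of $T$, and obeys the same bound. ∎

## List of symbols

| Symbol | Meaning |
|---|---|
| $G,\ G^0_\alpha,\ G^1_\alpha$ | interpolating resolvents (Section 4, part ii) |
| $\mathbf H,\ h_\alpha$ | linearization of $\mathbf Y$ and its summands (see (4.1)) |
| $P,\ \tilde P$ | deterministic equivalents of $\mathbf R,\tilde{\mathbf R}$ (see (1.3)) |
| $\Pi$ | deterministic equivalent of $(\mathbf H-w)^{-1}$ (see (4.5)) |
| $\Phi_{A/B},\ \Psi_{A/B}$ | positive maps defining the dual system (Subsection 1.1) |
| $\mathcal S,\ \mathcal S_\alpha$ | second-moment maps (see (4.2)) |
| $w,\ v$ | square root of $z$ and lower bound for $\operatorname{Im}w$ (see (4.4)) |
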